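# Order-sharp convergence rates of alternating triangular splitting methods for nonsingular saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study iterations for symmetric saddle point problems that run through block triangular splittings according to a prescribed, possibly aperiodic, schedule. The block solves are exact, the primal step is under-relaxed, and the dual weights are bounded and reach a fixed size at bounded intervals. For every such schedule we determine, up to a constant factor, the best worst-case asymptotic rate obtainable by tuning the two relaxation parameters. It is given by one formula involving the condition number $\kappa$ of the preconditioned Schur complement and the Lyapunov exponent of a string whose masses are the weights. If the primal and dual updates follow two clocks with irrational frequency ratio $\theta$, the iteration count has order $\min_{q\ge1}\{q\sqrt\kappa+\kappa\operatorname{dist}(q\theta,\mathbb Z)\}$, which is of order $\kappa^{3/4}$ for badly approximable $\theta$. If a fair coin orders the two updates in each sweep, the count almost surely has order $\kappa^{2/3}$. Every exponent between $1/2$ and $1$ occurs.

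**Keywords** Saddle point problems, alternating splitting, optimal parameters, Lyapunov exponent, Diophantine approximation.

**MSC(2010)** 65F10, 65F08, 37H15, 11J70.

## 1. Introduction

We are concerned with the linear system

$$\begin{pmatrix}A&B\\B^\top&O\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

in which $A$ is real symmetric positive definite and $B$ is real with full column rank. Such systems come from incompressible flow, mixed finite elements and constrained optimization [4]. Let $Q$ be a symmetric positive definite preconditioner for $S=B^\top A^{-1}B$. We assume that the spectrum of $Q^{-1}S$ lies in $[\mu_{\min},\mu_{\max}]$, where $\mu_{\min}>0$ and $\kappa=\mu_{\max}/\mu_{\min}\ge2$.

Many splitting methods for (1.1) need only solves with $A$ and $Q$. The Uzawa method takes order $\kappa$ steps per digit of accuracy. Young's theory of relaxation [18] led to the SOR-like method [7] and the GSOR method [2], and optimally tuned GSOR takes order $\sqrt\kappa$ steps. Other methods alternate between splittings, as the AHSS method [1] does. Li and Ma [11] replaced its expensive skew-Hermitian half-step by a preconditioned triangular splitting (PTS). They left open the choice of optimal parameters for the resulting PAHSS-PTS method. Their construction raises a general question: given a pattern of alternation, how fast can tuning make the iteration?

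In this paper we answer this question, up to constant factors, for triangular splittings. Step $n$ makes a dual update of size $\beta\ell_n$ and then a primal update with relaxation factor $\alpha\in(0,1)$, both with exact solves. The schedule $(\ell_n)$ is any sequence in $[0,L]$ with a term of size at least one among every $L$ consecutive terms. Let $N(\kappa)$ be the reciprocal of the best worst-case asymptotic rate over all $\alpha$ and $\beta$. We prove

$$N(\kappa)\asymp\inf_{0<K\le1}\left\{\frac{\sqrt\kappa}{K}+\frac{\kappa\,\Gamma(K)}{K^2}\right\},\tag{1.2}$$

with constants depending only on $L$. Here $\Gamma(K)$ is the largest growth exponent of the string equation $\psi_{n+1}-2\psi_n+\psi_{n-1}=-k^2\ell_n\psi_n$ over $0\le k\le K$. It depends on the schedule and not on $\alpha$, $\beta$ or $\kappa$.

Estimating $\Gamma$ from both sides gives the following orders, with constants that may depend on the schedule.

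| Schedule | Order of $N(\kappa)$ |
|---|---|
| Periodic | $\kappa^{1/2}$ |
| Order of the two updates chosen by a fair coin in each sweep | $\kappa^{2/3}$, almost surely |
| Two clocks with irrational ratio $\theta$ | $\min_{q\ge1}\{q\sqrt\kappa+\kappa\operatorname{dist}(q\theta,\mathbb Z)\}$ |
| Two clocks with badly approximable ratio | $\kappa^{3/4}$ |

Every exponent in $[1/2,1]$ is attained by some schedule. We also show that block diagonal steps of positive weighted density force the order $\kappa$. The first half-step of PAHSS-PTS is such a step.

Eliminating one block turns our iteration into a heavy-ball method with variable step sizes, and the closest earlier work concerns that method. Goujaud et al. [8] designed periodic step sizes for spectra with gaps. Banman et al. [3] identified parametric resonance as a cause of divergence under periodic forcing, and examined aperiodic forcing experimentally. Chow, Frommer and Szyld [5] gave parameter ranges in which asynchronous second order Richardson iteration converges. Oswald and Zhou [14] proved upper bounds for randomly reordered SOR, and the scan order is known to affect the acceleration of a related sampler [19]. Strings with random and Fibonacci masses have long been studied in physics [12, 13]. We know of no published counterpart of (1.2) or of the two-clock law.

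Section 2 defines the methods and reduces them to a string equation. Section 3 proves (1.2). Section 4 treats three families of schedules, and Section 5 concludes.

## 2. The alternating triangular splitting methods

Let $L\ge1$ be an integer. An *$L$-schedule* is a real sequence $(\ell_n)_{n\ge1}$ such that

$$0\le\ell_n\le L,\qquad \max\{\ell_n,\dots,\ell_{n+L-1}\}\ge1\qquad(n\ge1).$$

For $\ell_n>0$, split the coefficient matrix of the nonsymmetric form of (1.1) as

$$\widehat A=\begin{pmatrix}A&B\\-B^\top&O\end{pmatrix}=M_n-(M_n-\widehat A),\qquad M_n=\begin{pmatrix}\alpha^{-1}A&B\\O&(\beta\ell_n)^{-1}Q\end{pmatrix}.$$

Up to the scaling of $Q$, this is the PTS splitting of [11]. Applying these splittings in turn gives the following method, which also makes sense when $\ell_n=0$.

**The alternating triangular splitting method.** Given $0<\alpha<1$, $\beta>0$ and initial vectors $x^{(0)},y^{(0)}$, compute for $n=1,2,\dots$

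$$\begin{cases}y^{(n)}=y^{(n-1)}+\beta\ell_nQ^{-1}(B^\top x^{(n-1)}-g),\\ x^{(n)}=(1-\alpha)x^{(n-1)}+\alpha A^{-1}(f-By^{(n)}).\end{cases}\tag{2.1}$$

The choice $\ell_n\equiv1$ is GSOR. We call a step *diagonal* if $y^{(n-1)}$ replaces $y^{(n)}$ in the second line. Diagonal steps are allowed only where we say so. The PAHSS-PTS method with parameters $\omega,\tau>0$ has

$$\alpha=\frac1{1+\omega},\qquad\beta=\frac1\tau,\qquad\ell_{2j-1}=1,\qquad\ell_{2j}=\frac\tau{1+\tau},\tag{2.2}$$

and its odd steps are diagonal.

Write the error as $x-x^*=e-A^{-1}Bu$ and $y-y^*=v$, where $B^\top e=0$. We measure it by

$$\|x-x^*\|_A^2+\|y-y^*\|_S^2=\|e\|_A^2+\|u\|_S^2+\|v\|_S^2.$$

Each step multiplies $e$ by $1-\alpha$. Expand $u$ and $v$ in an $S$-orthonormal eigenbasis of $Q^{-1}S$. With $t=\beta\mu$, the coefficients belonging to an eigenvalue $\mu$ satisfy

$$v_n=v_{n-1}-t\ell_nu_{n-1},\qquad u_n=(1-\alpha)u_{n-1}+\alpha v_n.\tag{2.3}$$

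In a diagonal step the last term is $\alpha v_{n-1}$.

Let $T_n(t)$ be the matrix taking $(u_0,v_0)$ to $(u_n,v_n)$. A triangular step has determinant $1-\alpha$, and a diagonal step has determinant $1-\alpha+\alpha t\ell_n$. Hence, in the spectral norm,

$$\|T_n(t)\|\ge(1-\alpha)^{n/2}\qquad(t\ge0).\tag{2.4}$$

Put $t_-=\beta\mu_{\min}$ and $t_+=\beta\mu_{\max}$. The worst error reduction after $n$ steps, over all initial errors and all systems with the given spectral bounds, is therefore $\mathcal E_n=\max_{t_-\le t\le t_+}\|T_n(t)\|$. Define

$$r=r(\alpha,\beta)=-\limsup_{n\to\infty}\frac1n\log\mathcal E_n,\qquad N(\kappa)=\Big(\sup_{0<\alpha<1,\ \beta>0}r(\alpha,\beta)\Big)^{-1}.$$

Thus $N(\kappa)$ is the asymptotic number of steps per unit decrease of the logarithm of the error, under optimal tuning.

Now let all steps be triangular, and put

$$1-\alpha=e^{-2d},\qquad\sigma=2\cosh d-2,\qquad k^2=2t\sinh d.$$

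Define $u_{-1}$ by the second equation of (2.3) at $n=0$, and let $\psi_{n+1}=e^{dn}u_n$. Eliminating $v_n$ gives

$$\psi_{n+1}=(2+a+b\ell_n)\psi_n-\psi_{n-1}\tag{2.5}$$

with $a=\sigma$ and $b=-k^2$.

For arbitrary complex $a,b$, let $\Phi_n(a,b)$ be the matrix taking $(\psi_1,\psi_0)$ to $(\psi_{n+1},\psi_n)$ under (2.5). It has determinant one, so

$$\gamma_n(a,b):=\frac1n\log\|\Phi_n(a,b)\|\ge0.$$

The change of variables above does not depend on $t$. Consequently

$$r=d-\limsup_{n\to\infty}\ \max_{k_+/\sqrt\kappa\le k\le k_+}\gamma_n(\sigma,-k^2),\qquad k_+^2=2t_+\sinh d.\tag{2.6}$$

The function in (1.2) is

$$\Gamma(K)=\limsup_{n\to\infty}\ \max_{0\le k\le K}\gamma_n(0,-k^2).\tag{2.7}$$

## 3. Convergence analysis of the alternating triangular splitting methods

In this section $c$, $C$ and all implied constants depend only on $L$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $k$ over the stated range. The three lemmas below treat frequencies $k$ that are small, large and comparable relative to the damping $d$. We use Harnack's inequality, harmonic measure and Poisson's formula as in [16].

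For an interval $\mathcal I$ of indices, let $H_{\mathcal I}=\operatorname{tridiag}(-1,2,-1)$ and

$$D_{\mathcal I}(a,b)=\det\big(H_{\mathcal I}+\operatorname{diag}(a+b\ell_j)_{j\in\mathcal I}\big).$$

Up to sign, the entries of $\Phi_n$ are the $D_{\mathcal I}$ with $\mathcal I=[1,n],[2,n],[1,n-1],[2,n-1]$. For $a\ge0$, the zeros of $D_{\mathcal I}(a,\cdot)$ are real and negative, because $H_{\mathcal I}$ is positive definite.

As a polynomial in the variables $a+b\ell_j$, the determinant has nonnegative coefficients. Replace each variable by $|a|+L|b|=2\cosh h-2\ge h^2$. This bounds $|D_{\mathcal I}|$ by $\sinh((n+1)h)/\sinh h\le(n+1)e^{nh}$, so

$$\gamma_n(a,b)\le\sqrt{|a|+L|b|}+\frac{\log(2n+2)}n.\tag{3.1}$$

In particular $\Gamma(K)\le\sqrt LK$. It also follows that, to bound $\Gamma(K)$ from above, estimates uniform on compact subsets of $(0,K]$ suffice.

We shall twice use the following consequence of the Cauchy–Schwarz inequality. If a nonnegative $2\times2$ matrix has determinant one and off-diagonal entries $p,q$, and maps a positive vector $\xi$ to $\xi'$, then

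$$\sqrt{\xi_1'\xi_2'}\ge\big(\sqrt{1+pq}+\sqrt{pq}\,\big)\sqrt{\xi_1\xi_2}\ge(1+\sqrt{pq}\,)\sqrt{\xi_1\xi_2}.\tag{3.2}$$

**Lemma 3.1.** *Let $(\ell_n)$ be an $L$-schedule, with diagonal steps allowed.*

(a) *If $0\le4Lt\le\alpha$, then $\|T_n(t)\|\le Ce^{-t\lfloor n/L\rfloor}$. In particular $N(\kappa)\le8L^2\kappa$.*

(b) *If $r>0$, then $\alpha t_+\le14^{L+1}$.*

(c) *For all parameters, $r\le Ct_-$.*

**Proof.** (a) Suppose $0<v_{n-1}\le u_{n-1}\le2v_{n-1}$. For either kind of step,

$$(1-2Lt)v_{n-1}\le v_n\le(1-t\ell_n)v_{n-1},\qquad v_n\le u_n\le(2-\alpha)v_{n-1}\le2v_n.\tag{3.3}$$

So this cone is invariant. Applying (3.3) to the initial vectors $(1,1)$ and $(2,1)$ proves the norm bound. For the bound on $N$, take $\alpha=1/2$ and $t_+=1/(8L)$.

(b) By Chebyshev's inequality, a real polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(2|x|)^n$ at real points $|x|\ge1$. The entries of $T_n$ have degree at most $n$, and $[t_+/2,t_+]\subset[t_-,t_+]$. Hence

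$$\|T_n(t)\|\le14^n\mathcal E_n\qquad(-t_+\le t\le t_+).\tag{3.4}$$

Take $t=-t_+$ and $u_0=v_0=1$. Then $v_n$ is nondecreasing and $u_n\ge\alpha v_{n-1}$, so $v_n\ge\alpha t_+\ell_nv_{n-2}$. It follows that $v_{n+L+1}\ge\alpha t_+v_n$. Since $\mathcal E_n\to0$, comparison with (3.4) proves (b).

(c) The matrix $T_n(0)$ fixes $(1,1)$, so (3.4) gives $r\le\log14$. We may therefore assume $t_-<1/(8L)$. If $4Lt_-\le\alpha$, then (3.3) gives $r\le-\log(1-2Lt_-)\le4Lt_-$. Otherwise $\alpha<4Lt_-<1/2$, and (2.4) gives $r\le\alpha<4Lt_-$. □

The next lemma compares the damped and undamped equations in both directions. The comparison is made at a nearby complex frequency, where the determinants do not vanish.

**Lemma 3.2.** *There are constants $c_1\le1\le C_1$ such that, if $C_1d\le k\le c_1$ and $\{a,a'\}=\{0,\sigma\}$, then*

$$\gamma_n(a,-k^2)\le3\max_{k^2/2\le\lambda\le3k^2/2}\gamma_n(a',-\lambda)+\frac d4+o(1).$$

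**Proof.** Let $\psi\in\mathbb C^{\mathcal I}$ be a unit vector, extended by zero, and put

$$p=\psi^*H_{\mathcal I}\psi=\sum_j|\psi_{j+1}-\psi_j|^2,\qquad q=\sum_j\ell_j|\psi_j|^2\le L.$$

For each $i\in\mathcal I$ there is $j\in[i,i+L-1]$ with $\ell_j\ge1$, and

$$|\psi_i|^2\le2|\psi_j|^2+2L\sum_{\nu=i}^{i+L-1}|\psi_{\nu+1}-\psi_\nu|^2.$$

Summing over $i$ gives $p+q\ge8c_0$, where $c_0=1/(16L^2)$.

Let $\eta=2\sigma/c_0$ and $b=-k^2+\mathrm i\eta$. For $C_1$ large and $c_1$ small we have $\sigma\le2d^2$, $\eta\le k^2/4$ and $L|b|\le c_0$. Let $|\zeta|\le2\sigma=c_0\eta$. If $q\ge4c_0$, the imaginary part of $p+\zeta+bq$ is at least $3c_0\eta$. If $p\ge4c_0$, its real part is at least $2c_0$. In both cases $|p+\zeta+bq|\ge2\sigma$.

Thus $H_{\mathcal I}+\operatorname{diag}(\zeta+b\ell_j)$ has an inverse of norm at most $1/(2\sigma)$. The upper right entry of this inverse is $1/D_{\mathcal I}(\zeta,b)$. Therefore $\log(|D_{\mathcal I}(\zeta,b)|/(2\sigma))$ is nonnegative and harmonic in $|\zeta|<2\sigma$. By Harnack's inequality, its values at $0$ and $\sigma$ differ by at most a factor of three. Since $D_{\mathcal I}(a,\cdot)$ has only real zeros,

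$$\log|D_{\mathcal I}(a,-k^2)|\le\log|D_{\mathcal I}(a,b)|\le3\log|D_{\mathcal I}(a',b)|-2\log(2\sigma).\tag{3.5}$$

Now consider the subharmonic function $n^{-1}\log|D_{\mathcal I}(a',\cdot)|$ on the upper half-disc with centre $-k^2$ and radius $k^2/2$. On the arc it is at most $Ck+o(1)$, by (3.1). The harmonic measure of the arc at $b$ is $(4/\pi)\arctan(2\eta/k^2)$. Hence

$$\frac1n\log|D_{\mathcal I}(a',b)|\le\max_{k^2/2\le\lambda\le3k^2/2}\gamma_n(a',-\lambda)+\frac{Cd^2}k+o(1).$$

For $C_1$ large, $Cd^2/k\le d/12$. Substituting in (3.5) for each of the four entries proves the lemma. □

At frequencies comparable to $d$, slow variations of the schedule could cause resonance. We show that a small value of $\Gamma$ excludes this.

**Lemma 3.3.** *There are constants $\varepsilon\in(0,1/12]$ and $c_2>0$ such that, if $0<K\le1$, $\Gamma(K)\le\varepsilon d$ and $0<d\le\varepsilon K$, then*

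$$\gamma_n(\sigma,-k^2)\le(1-c_2)d+o(1)\qquad\big(d/\sqrt{2L}\le k\le C_1d\big).$$

**Proof.** We shall choose a small $\rho>0$ depending on $L$, and then $\varepsilon$ depending on $\rho$ and $L$. Put $m=\lceil\rho^2/d\rceil$ and $m'=m\lceil\rho^{-3}\rceil$. Since $d\le\varepsilon$, we may assume

$$m\ge L,\qquad\rho^2\le dm\le2\rho^2,\qquad1/\rho\le dm'\le4/\rho.$$

Divide the indices into long blocks of length $m'$, and divide these into short blocks of length $m$. Let $\theta_j$ and $\theta'_j$ be the means of $\ell$ over the short and the long block containing $j$. Both lie in $[1/(2L),L]$. It suffices to consider multiples $n$ of $m'$. Write $\langle\cdot\rangle$ for the average over $1\le j\le n$.

*Step 1: the two means are close.* For $s>0$, use the coordinates $(\psi_j,(\psi_j-\psi_{j-1})/s)$. Then $\Phi_n(0,s^2)$ is the product of the matrices

$$\begin{pmatrix}1&s\\0&1\end{pmatrix}\begin{pmatrix}1&0\\s\ell_j&1\end{pmatrix}.$$

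The product over a long block has off-diagonal entries at least $sm'$ and $sm'\theta'$. By (3.2),

$$\gamma_n(0,s^2)\ge s\langle\sqrt{\theta'}\rangle-Ls^2m'-o(1).\tag{3.6}$$

On a short block, rescale the second coordinate so that the shears have entries $s\sqrt\theta$ and $s\ell_j/\sqrt\theta$. A shear with entry $x$ has norm at most $e^{|x|/2}$, and the rescaling has bounded condition number. Hence

$$\gamma_n(0,s^2)\le s\langle\sqrt\theta\rangle+C/m+o(1).\tag{3.7}$$

The entry of $\Phi_n(0,s^2)$ of largest modulus is $D(s^2):=D_{[1,n]}(0,s^2)$. Its zeros in $s$ are purely imaginary, so Poisson's formula gives

$$\frac{\log D(s^2)}s=\frac1\pi\int_{\mathbb R}\frac{\log|D(-\xi^2)|}{s^2+\xi^2}\,d\xi.$$

Subtract the formulas for $s_1=\sqrt\varepsilon\,d$ and $s_2=d/\sqrt\varepsilon$. The difference of the kernels is nonnegative and at most $\min\{(s_1^2+\xi^2)^{-1},s_2^2\xi^{-4}\}$. Using (2.7) for $|\xi|\le K$ and (3.1) for $|\xi|>K$, we obtain

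$$\frac{\gamma_n(0,s_1^2)}{s_1}-\frac{\gamma_n(0,s_2^2)}{s_2}\le\frac{\Gamma(K)}{s_1}+\frac{\sqrt L\,s_2^2}{K^2}+o(1)\le C\sqrt\varepsilon+o(1).$$

The mean of $\theta$ over a long block is $\theta'$. So (3.6) at $s_1$ and (3.7) at $s_2$ yield

$$\Big\langle\frac{(\sqrt\theta-\sqrt{\theta'})^2}{2\sqrt{\theta'}}\Big\rangle=\langle\sqrt{\theta'}\rangle-\langle\sqrt\theta\rangle\le C\sqrt\varepsilon\Big(1+dm'+\frac1{dm}\Big)+o(1).$$

For $\varepsilon$ small enough it follows that

$$\langle|\theta-\theta'|\rangle\le\rho^2+o(1).\tag{3.8}$$

*Step 2: averaging.* In the coordinates $(\psi_j,(\psi_j-\psi_{j-1})/d)$, step $j$ of $\Phi_n(\sigma,-k^2)$ is

$$I+dZ(\ell_j)+O(d^2),\qquad Z(x)=\begin{pmatrix}0&1\\1-xk^2/d^2&0\end{pmatrix}.$$

A short block therefore contributes $I+dmZ(\theta)+O(d^2m^2)$.

On a long block put $z=1-\theta'k^2/d^2$, so that $z\le z_0:=1-1/(4L^2)$. Divide the second coordinate by $h=\max\{\sqrt{|z|},\rho\}$. This rescaling has condition number at most $C/\rho$. After it, $Z(\theta')$ is bounded and its symmetric part has norm $|h+z/h|/2\le\sqrt{z_0}+\rho$. Each short block then has norm at most

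$$1+dm\big(\sqrt{z_0}+C\rho+C|\theta-\theta'|/\rho\big).$$

Multiply these bounds, include a factor $C/\rho$ for each long block, and use (3.8). The result is

$$\gamma_n(\sigma,-k^2)\le d\big(\sqrt{z_0}+C\rho+\rho\log(C/\rho)\big)+o(1).$$

The bracket is less than one for small $\rho$. □

**Theorem 3.1.** *For every $L$-schedule and every $\kappa\ge2$, the method (2.1) satisfies*

$$c\,\Psi(\kappa)\le N(\kappa)\le C\,\Psi(\kappa),\qquad\Psi(\kappa)=\inf_{0<K\le1}\left\{\frac{\sqrt\kappa}K+\frac{\kappa\,\Gamma(K)}{K^2}\right\},$$

*where $c,C>0$ depend only on $L$.*

**Proof.** *Upper bound.* Fix $K$. Since $\Gamma$ is nondecreasing, replacing $K$ by $c_1K$ multiplies the expression in braces by at most $c_1^{-2}$. We may thus assume $K\le c_1$. Put

$$d=\Gamma(K)/\varepsilon+K/\sqrt\kappa.\tag{3.9}$$

It suffices to prove $N\le C\kappa d/K^2$. If $d>\varepsilon K$, this follows from Lemma 3.1(a).

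Otherwise take $\alpha=1-e^{-2d}$ and choose $\beta$ so that $k_+=K/2$. Every $k$ in (2.6) lies in one of three ranges.

- If $k\le d/\sqrt{2L}$, then $4Lt\le d^2/\sinh d\le\alpha$. Lemma 3.1(a) gives decay at rate at least $t_-/L\ge cK^2/(\kappa d)$.
- If $d/\sqrt{2L}\le k\le C_1d$, Lemma 3.3 gives decay at rate at least $c_2d$.
- If $k\ge C_1d$, Lemma 3.2 gives $\gamma_n(\sigma,-k^2)\le3\Gamma(K)+d/4+o(1)\le d/2+o(1)$. The decay rate is at least $d/2$.

These estimates are uniform in $k$. As $d^2\ge K^2/\kappa$, we conclude that $r\ge cK^2/(\kappa d)$.

*Lower bound.* Take any parameters with $r>0$. We must show $r\Psi\le C$. The choice $K=1$ gives $\Psi\le C\kappa$, so Lemma 3.1(c) settles the case $t_+\le2\cdot14^{L+1}$.

In the remaining case, Lemma 3.1(b) gives $\alpha\le1/2$ and $k_+^2=e^d\alpha t_+\le C$. Put

$$K=\min\{k_+/2,c_1\}\asymp k_+,\qquad k_0=\max\{C_1d,\,2k_+/\sqrt\kappa\}.$$

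For $k\le k_0$, (3.1) gives $\gamma_n(0,-k^2)\le\sqrt Lk_0+o(1)$. For $k_0\le k\le K$, Lemma 3.2 and (2.6) give $\gamma_n(0,-k^2)\le4d+o(1)$. Hence $\Gamma(K)\le C(d+K/\sqrt\kappa)$, and

$$\Psi\le C\big(\sqrt\kappa/K+\kappa d/K^2\big).$$

Lemma 3.1(c) gives $r\le CK^2/(\kappa d)$, and (2.6) gives $r\le d$. Their geometric mean gives $r\le CK/\sqrt\kappa$. Thus $r\Psi\le C$. □

**Corollary 3.1.** *For a fixed $L$-schedule the following hold, with constants that may depend on the schedule.*

(a) *If the schedule is periodic, then $N(\kappa)\asymp\sqrt\kappa$.*

(b) *If $\Gamma(K)\asymp K^p$ as $K\to0$, where $p\ge2$, then $N(\kappa)\asymp\kappa^{p/(2p-2)}$. For large $\kappa$ this order is attained by suitable parameters with $\alpha\asymp1/N$ and $\beta\mu_{\max}\asymp\kappa/N$.*

**Proof.** (a) Let the period be $m$. In the coordinates $(\psi_j,(\psi_j-\psi_{j-1})/k)$, the matrix $\Phi_m(0,-k^2)$ is

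$$I+k\begin{pmatrix}0&m\\-\sum_{j\le m}\ell_j&0\end{pmatrix}+O(k^2).$$

For small $k>0$ its eigenvalues are nonreal, and so have modulus one. Hence $\Gamma(K)=0$ for small $K$.

(b) The two terms in $\Psi$ balance at $K\asymp\kappa^{-1/(2p-2)}$. The parameters are given by (3.9) and $k_+=K/2$. □

**Theorem 3.2.** *Let $(\ell_n)$ be an $L$-schedule with diagonal steps allowed, and suppose*

$$\delta:=\limsup_{n\to\infty}\frac1n\sum_{j\le n,\ j\text{ diagonal}}\ell_j>0.$$

*Then $c\,\delta\kappa\le N(\kappa)\le8L^2\kappa$, where $c>0$ depends only on $L$.*

**Proof.** By Lemma 3.1(a) and (c), it suffices to show that $r>0$ implies $\delta t_+\le C$. Lemma 3.1(b) gives $\alpha t_+\le C$, which settles the case $\alpha>1/2$.

Let $\alpha\le1/2$. At $t=t_+$, a diagonal step has determinant at least $(1-\alpha)(1+\alpha t_+\ell_j)\ge(1-\alpha)e^{c\alpha t_+\ell_j}$. Since $\det T_n(t_+)\to0$, we get $c\alpha t_+\delta\le-\log(1-\alpha)\le2\alpha$. □

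In (2.2) we have $L=2$ and $\delta=1/2$ for all $\omega,\tau>0$. So the worst-case rate of PAHSS-PTS is at most an absolute constant times $1/\kappa$, however it is tuned.

## 4. Examples

Let $\mathsf X$ denote one primal update and $\mathsf Y$ one dual update of size $\beta$, each using the latest value of the other block. An integer schedule is then the word $\mathsf Y^{\ell_1}\mathsf X\mathsf Y^{\ell_2}\mathsf X\cdots$. For $k>0$, in the coordinates $(\psi_j,(\psi_j-\psi_{j-1})/k)$, the matrix $\Phi_n(0,-k^2)$ is the corresponding product of

$$P_{\mathsf X}=e^{kE},\qquad P_{\mathsf Y}=e^{kF},\qquad E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad F=\begin{pmatrix}0&0\\-1&0\end{pmatrix}.$$

For finite words we set $P_{UV}=P_VP_U$. Constants may now depend on the example.

We identify $\mathbb R^2$ with $\mathbb C$ and use the following fact.

**(R)** Suppose the traceless part of a real matrix is a positive multiple of $\mathrm i+O(\epsilon)$, with $\epsilon$ small. Then a change of basis $I+O(\epsilon)$, depending continuously on the matrix, turns the matrix into multiplication by a complex number.

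Indeed, the normalized traceless part $J'$ satisfies $J'^2=-I$, and one takes the basis $1,\ J'1$.

**Example 4.1 (two clocks).** Suppose that the primal block is updated at integer times and the dual block at equally spaced times with frequency $\theta>0$. Then, for some $\varphi\in[0,1)$,

$$\ell_n=\lfloor n\theta+\varphi\rfloor-\lfloor(n-1)\theta+\varphi\rfloor.\tag{4.1}$$

This is an $L$-schedule for every integer $L\ge\max\{\theta,1/\theta\}$.

**Theorem 4.1.** *For irrational $\theta>0$, the schedule (4.1) satisfies*

$$N(\kappa)\asymp\min_{q\ge1}\big\{q\sqrt\kappa+\kappa\operatorname{dist}(q\theta,\mathbb Z)\big\},$$

*where $q$ runs over integers and the constants depend only on $\theta$. In particular $N(\kappa)\le C\kappa^{3/4}$. Moreover, $N(\kappa)\asymp\kappa^{3/4}$ if and only if $\theta$ is badly approximable, that is, $\inf_q q\operatorname{dist}(q\theta,\mathbb Z)>0$.*

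**Proof.** Let $p_j/q_j$ be the convergents of $\theta$, and put $\epsilon_j=|q_j\theta-p_j|$. We use three classical facts [9]:

- $q_j\epsilon_{j-1}+q_{j-1}\epsilon_j=1$.
- If $1\le q<q_{j+1}$, then $\operatorname{dist}(q\theta,\mathbb Z)\ge\epsilon_j$.
- Among any three consecutive indices, at least one satisfies $q_j\epsilon_j<1/\sqrt5$ (Borel's theorem). We call such an index *good*.

*Step 1: decomposition of the word.* We use Rauzy induction [17]. Say that $(W_+,W_-,a,b)$ generates a word if, after a finite prefix is deleted, the word is produced as follows from some $h\in[0,a+b)$. When $h<b$, write $W_+$ and add $a$ to $h$. Otherwise write $W_-$ and subtract $b$.

Our word is generated by $(\mathsf X,\mathsf Y,\theta,1)$. If $a>b$, every $W_+$ is followed by $W_-$, so $(W_+W_-,W_-,a-b,b)$ also generates it. If $b>a$, every $W_-$ is followed by $W_+$, so $(W_+,W_-W_+,a,b-a)$ generates it, with $h$ replaced by $h-a$.

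This is Euclid's algorithm, so it reaches $\{a,b\}=\{\epsilon_j,\epsilon_{j-1}\}$. Call the corresponding words $U$ and $V$. A word with $q$ letters $\mathsf X$ and $p$ letters $\mathsf Y$ changes $h$ by $q\theta-p$. Hence $U$ and $V$ contain $q_j$ and $q_{j-1}$ letters $\mathsf X$.

Whenever $V$ is written, $h$ lies in a fixed interval of length $\epsilon_j$. Apart from a prefix, the word is therefore $U^{m_1}VU^{m_2}V\cdots$, where

$$m_1+\dots+m_\nu=\nu\bar m+\xi_\nu,\qquad\bar m=\epsilon_{j-1}/\epsilon_j,\tag{4.2}$$

and all $\xi_\nu$ lie in one interval of length one. On average there are $\bar mq_j+q_{j-1}=1/\epsilon_j$ steps for each occurrence of $V$.

Each induction step multiplies the commutator $[P_{W_+},P_{W_-}]$ by a matrix of determinant one. Hence

$$\det[P_U,P_V]=\det[P_{\mathsf X},P_{\mathsf Y}]=-k^4.\tag{4.3}$$

This is a form of Fricke's invariant, familiar from Fibonacci operators [10].

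*Step 2: the matrices of $U$ and $V$.* Let $h_n$ be the fractional part of $n\theta+\varphi$. Since $\ell_n=\theta+h_{n-1}-h_n$,

$$e^{kE}e^{k\ell_nF}=e^{-kh_nF}\big(e^{k(E+\theta F)}+O(k^2)\big)e^{kh_{n-1}F}.$$

A fixed change of basis turns $E+\theta F$ into multiplication by $\mathrm i\sqrt\theta$. By telescoping, a subword with $q$ letters $\mathsf X$ has matrix $e^{\mathrm i\sqrt\theta kq}+O(k)$, as long as $kq$ is bounded.

Let $j$ be large, and restrict $k$ to

$$0<k\le K_j:=\frac3{2\sqrt\theta\,q_j},\qquad\text{so that}\quad\vartheta:=\sqrt\theta\,kq_j\le\frac32.$$

The error $O(k)$ is then $O(\vartheta/q_j)$. By (R), after a change of basis $I+O(1/q_j)$ we have

$$P_Uw=e^{\mathrm i\phi}w,\qquad P_Vw=e^{\mathrm i\chi}\big(w\cosh s+\bar w\,e^{\mathrm i\eta}\sinh s\big),\qquad s\ge0.$$

The second expression is the general form of a real matrix of determinant one. Since $P_U-I$ and $P_V-I$ are $O(\vartheta)$, the change of basis alters them by $O(\vartheta/q_j)$. Thus $\phi$ and $\chi$ are continuous in $k$, and

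$$\phi=\vartheta+O(\vartheta/q_j),\qquad\chi=\vartheta q_{j-1}/q_j+O(\vartheta/q_j).\tag{4.4}$$

The commutator of these two maps has determinant $-4\sin^2\phi\,\sinh^2s$. By (4.3),

$$\sinh s=\frac{k^2}{2\sin\phi}\asymp\frac k{q_j}.\tag{4.5}$$

*Step 3: the upper bound.* In this basis $\|P_U\|=1$ and $\|P_V\|=e^s$. So (4.5) gives $\Gamma(K_j)\le C\epsilon_jK_j^2$, and Theorem 3.1 gives

$$N\le C(q_j\sqrt\kappa+\kappa\epsilon_j)$$

for all large $j$. For $q_j\le q<q_{j+1}$, the right side is at most $C(q\sqrt\kappa+\kappa\operatorname{dist}(q\theta,\mathbb Z))$. The finitely many remaining $q$ are covered by $N\le C\kappa$.

*Step 4: a resonant frequency.* Let $K$ be small, and let $j$ be the first good index with $4\epsilon_j\le\sqrt\theta K$. Then $j$ is large. The preceding good index $j'$ satisfies $j-j'\le3$ and $q_{j'+1}<1/\epsilon_{j'}\le C/K$. Each index $i$ strictly between them satisfies $q_{i+1}<1/\epsilon_i\le\sqrt5\,q_i$. Hence

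$$q_j\le C/K,\qquad K':=\min\{K,K_j\}\asymp K.\tag{4.6}$$

By (4.4), the mean rotation between consecutive occurrences of $V$ is

$$\Theta(k):=\bar m\phi+\chi=\frac{\sqrt\theta\,k}{\epsilon_j}\big(1+O(1/q_j)\big).$$

We have $\sqrt\theta K'/\epsilon_j\ge\min\{4,3\sqrt5/2\}>\pi$. So $\Theta(K')>\pi$ and $\Theta(K'/3)\le\Theta(K')/2$. By continuity, some $k\in[K'/3,K']$ has $\Theta(k)\in\pi\mathbb Z$. Fix this $k$.

Write the vector just before the $\nu$-th occurrence of $V$ as $e^{\mathrm i\Theta_\nu}w_\nu$, where

$$\Theta_\nu=(m_1+\dots+m_\nu)\phi+(\nu-1)\chi=\nu\Theta(k)+\xi_\nu\phi-\chi$$

by (4.2). Then

$$w_{\nu+1}=w_\nu\cosh s+\bar w_\nu e^{\mathrm i\eta_\nu}\sinh s,\qquad\eta_\nu=\eta-2\Theta_\nu.$$

Modulo $2\pi$, all $\eta_\nu$ lie in an arc of length $2\phi\le3.1<\pi$. One fixed rotation of the vectors $w_\nu$ centres this arc at $\pi/2$. The map $w_\nu\mapsto w_{\nu+1}$ then has the matrix

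$$\cosh s\ I+\sinh s\begin{pmatrix}\cos\eta_\nu&\sin\eta_\nu\\\sin\eta_\nu&-\cos\eta_\nu\end{pmatrix},\qquad\sin\eta_\nu\ge\cos1.55>0.$$

This matrix is positive and has determinant one. By (3.2), (4.5) and (4.6),

$$\Gamma(K)\ge\epsilon_j\log(1+c\sinh s)\ge c\,\epsilon_jK^2.$$

Therefore $\sqrt\kappa/K+\kappa\Gamma(K)/K^2\ge c(q_j\sqrt\kappa+\kappa\epsilon_j)$ for all small $K$. For the remaining $K\le1$, monotonicity gives $\Gamma(K)\ge c$, so the left side is at least $c\kappa$. Theorem 3.1 now gives the lower bound.

*Step 5: the exponent $3/4$.* Dirichlet's theorem provides $q\le\kappa^{1/4}$ with $\operatorname{dist}(q\theta,\mathbb Z)\le\kappa^{-1/4}$. This gives $N\le C\kappa^{3/4}$. Also

$$q\sqrt\kappa+\kappa\operatorname{dist}(q\theta,\mathbb Z)\ge2\kappa^{3/4}\sqrt{q\operatorname{dist}(q\theta,\mathbb Z)},$$

with equality when $\sqrt\kappa=q/\operatorname{dist}(q\theta,\mathbb Z)$. This proves the last assertion. □

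For rational $\theta$ the schedule is periodic and $N\asymp\sqrt\kappa$. An arbitrarily small change of the clock ratio can thus move the exponent from $1/2$ to $3/4$.

**Example 4.2 (random sweeps).** Define the Thue–Morse blocks by

$$U_1=\mathsf{XY},\qquad V_1=\mathsf{YX},\qquad U_{j+1}=U_jV_j,\qquad V_{j+1}=V_jU_j.$$

Every infinite concatenation of $U_j$ and $V_j$ is a $2$-schedule. A random choice between $U_1$ and $V_1$ reshuffles the two updates in each sweep. A random choice between $U_2$ and $V_2$ follows each random sweep by its reversal.

**Theorem 4.2.** *Fix $j\ge1$, and concatenate blocks chosen independently from $U_j$ and $V_j$ with equal probabilities. Then, almost surely,*

$$N(\kappa)\asymp\kappa^{(j+1)/(2j+1)},$$

*with constants depending only on $j$. In particular, random reshuffling has order $\kappa^{2/3}$.*

**Proof.** Identify $E+F$ with $\mathrm i$. Both $P_{U_j}$ and $P_{V_j}$ equal $1+2^{j-1}\mathrm ik+O(k^2)$. Moreover,

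$$P_{U_1}-P_{V_1}=k^2\operatorname{diag}(1,-1),\qquad P_{U_{j+1}}-P_{V_{j+1}}=[P_{V_j}-I,\ P_{U_j}-P_{V_j}].$$

The matrix $\operatorname{diag}(1,-1)$ anticommutes with $\mathrm i$. By induction,

$$(P_{U_j}-P_{V_j})w=b_jk^{j+1}\bar w+O(k^{j+2}|w|),\qquad b_j\ne0.\tag{4.7}$$

We now use the phase averaging of Pastur and Figotin [15]. Write the two block matrices as $P(I\pm Z)$, where $P$ is their mean. Both have determinant one, so $\det P=(1+\det Z)^{-1}$. By (R) and (4.7), for small $k$ there is a basis in which

$$P=\sqrt{\det P}\,e^{\mathrm i\phi},\quad\phi\asymp k,\qquad Zw=b\bar w+O(k|b||w|),\quad|b|\asymp k^{j+1}.$$

With $\zeta=\bar w/w$, the expected change of $\log|w|$ over one block is

$$\tfrac12\log\det P+\tfrac12\log|1-(Zw/w)^2|=\tfrac12|b|^2-\tfrac12\operatorname{Re}(b^2\zeta^2)+O(k|b|^2).$$

Along any trajectory, $\zeta_{\nu+1}^2=e^{-4\mathrm i\phi}\zeta_\nu^2+O(|b|)$. Summing this relation shows that the average of $\zeta_\nu^2$ over $m$ blocks is $O(|b|/k+1/(mk))$. Here $|b|/k=O(k)$.

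Let $\Pi_m$ be the product over $m$ blocks. The mean of $\log|\Pi_mw|$ over the unit circle differs from $\log\|\Pi_m\|$ by at most $\log2$. Hence

$$\lambda(k):=\lim_{m\to\infty}\frac1m\mathbb E\log\|\Pi_m\|=\tfrac12|b|^2(1+O(k))\asymp k^{2j+2}.$$

By the Furstenberg–Kesten theorem [6], $m^{-1}\log\|\Pi_m\|\to\lambda(k)$ almost surely for each fixed $k$. Applying this at rational $k$ gives $\Gamma(K)\ge cK^{2j+2}$ for all small $K$, almost surely.

Conversely, for each small $k_0>0$ there are an integer $m$ and an open interval $\mathcal J\subset(k_0/2,2k_0)$ containing $k_0$ such that

$$\mathbb E\sup_{k\in\mathcal J}\log\|\Pi_m(k)\|\le2m\lambda(k_0).$$

Apply submultiplicativity and the strong law of large numbers to successive groups of $m$ blocks. Almost surely, the growth exponent per block is at most $2\lambda(k_0)$, uniformly on $\mathcal J$. Countably many such intervals cover all small $k>0$. Thus $\Gamma(K)\le CK^{2j+2}$ for all small $K$, almost surely. Corollary 3.1(b) completes the proof. □

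**Example 4.3 (prescribed exponents).** Deterministic choices between the sweeps $\mathsf{XY}$ and $\mathsf{YX}$ already produce the whole range of exponents.

**Theorem 4.3.** *For every real $p\ge2$ there is a concatenation of $\mathsf{XY}$ and $\mathsf{YX}$ with $N(\kappa)\asymp\kappa^{p/(2p-2)}$. Together with the periodic schedules, these attain every exponent in $[1/2,1]$.*

**Proof.** Write $p=j+2-\rho$ with an integer $j\ge1$ and $0<\rho\le1$. For $m\ge1$ put $m'=\lceil m^\rho\rceil\le m$ and $W_m=U_j^mV_j^{m'}$. Let $\lambda_m(k)$ be the logarithm of the spectral radius of $P_{W_m}$, divided by the number of steps in $W_m$.

For small $k$, (R) gives a basis with $P_{U_j}=e^{\mathrm i\phi}$ and $\phi\asymp k$. By (4.7), in this basis

$$P_{V_j}w=e^{\mathrm i\phi}w+b\bar w+O(k|b||w|),\qquad|b|\asymp k^{j+1}.$$

Hence $\lambda_m(k)\le Ck^{j+1}m^{\rho-1}$. When $km$ is bounded, expansion to first order in $b$ gives

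$$P_{W_m}w=e^{\mathrm i(m+m')\phi}w+b'\bar w+O(km'|b||w|),\qquad|b'|=|b|\,\frac{|\sin m'\phi|}{\sin\phi}.$$

If $km$ is small, the eigenvalues are nonreal and $\lambda_m(k)=0$. Therefore $\lambda_m(k)\le Ck^p$ for all $m$.

For large $m$, choose $k_m\asymp1/m$ so that $(m+m')\phi=\pi$. Then $m'\phi\le\pi/2$, so $|b'|\asymp m'|b|$. The eigenvalues are $-1\pm|b'|(1+O(k_m))$, and hence $\lambda_m(k_m)\ge ck_m^p$. We have shown that

$$\sup_m\ \sup_{0<k\le K}\lambda_m(k)\asymp K^p\qquad(K\to0).\tag{4.8}$$

Choose $m_\nu\le\nu$ so that every positive integer occurs infinitely often, and concatenate the stretches $W_{m_\nu}^{n_\nu}$ with $n_\nu=2^{\nu^2}$. A $2\times2$ matrix $P$ of determinant one and spectral radius $R$ satisfies

$$R^n\le\|P^n\|\le2n\|P\|R^n.$$

The length preceding a stretch is negligible compared with the stretch itself. So $\Gamma(K)$ is at least the left side of (4.8). If step $n$ lies in stretch $\nu$, the prefactors and the incomplete word add only $O(\nu^2+\nu\log n)=o(n)$ to the logarithm of the norm. So $\Gamma(K)$ equals the left side of (4.8), and Corollary 3.1(b) applies. □

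## 5. Conclusions

For alternating triangular splittings with exact solves, $0<\alpha<1$ and any $L$-schedule, the optimally tuned asymptotic rate is determined up to constants by the single function $\Gamma$. The proof also supplies parameters that attain this order. The primal damping must exceed the resonant growth caused by the schedule, while too much damping slows the lowest mode. Balancing these effects gives the exponent $2/3$ for random reshuffling and a Diophantine law for two clocks. We have not determined the leading constants, and we have not treated inexact solves with $A$, over-relaxed primal steps or general communication delays.

## References

[1] Z.-Z. Bai, G. H. Golub, *Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems*, IMA J. Numer. Anal., 2007, 27, 1–23.

[2] Z.-Z. Bai, B. N. Parlett, Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math., 2005, 102, 1–38.

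[3] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, M. White, *Resonance in weight space: covariate shift can drive divergence of SGD with momentum*, ICLR, 2022, arXiv:2203.11992.

[4] M. Benzi, G. H. Golub, J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 2005, 14, 1–137.

[5] E. Chow, A. Frommer, D. B. Szyld, *Asynchronous Richardson iterations*, arXiv:2009.02015.

[6] H. Furstenberg, H. Kesten, *Products of random matrices*, Ann. Math. Statist., 1960, 31, 457–469.

[7] G. H. Golub, X. Wu, J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT Numer. Math., 2001, 41, 71–85.

[8] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa, *Super-acceleration with cyclical step-sizes*, AISTATS, 2022, arXiv:2106.09687.

[9] A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, Chicago, 1964.

[10] M. Kohmoto, L. P. Kadanoff, C. Tang, *Localization problem in one dimension: mapping and escape*, Phys. Rev. Lett., 1983, 50, 1870–1872.

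[11] J. Li, C. Ma, *PAHSS-PTS alternating splitting iterative methods for nonsingular saddle point problems*, J. Appl. Anal. Comput., 2019, 9(3), 829–839.

[12] J. M. Luck, D. Petritis, *Phonon spectra in one-dimensional quasicrystals*, J. Stat. Phys., 1986, 42, 289–310.

[13] H. Matsuda, K. Ishii, *Localization of normal modes and energy transport in the disordered harmonic chain*, Prog. Theor. Phys. Suppl., 1970, 45, 56–86.

[14] P. Oswald, W. Zhou, *Random reordering in SOR-type methods*, Numer. Math., 2017, 135, 1207–1220.

[15] L. Pastur, A. Figotin, *Spectra of Random and Almost-Periodic Operators*, Springer, Berlin, 1992.

[16] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[17] G. Rauzy, *Échanges d'intervalles et transformations induites*, Acta Arith., 1979, 34, 315–328.

[18] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.

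[19] *Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models*, preprint, arXiv:2612.45195.
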